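# The Price of Robustness in Off-Policy Policy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient off-policy policy gradient estimator of Kallus and Uehara (2020a) uses four nuisance functions: the marginal density ratio $\mu$, the $q$-function, and their derivatives $d^\mu,d^q$. It is consistent if any one of three pairs of them is correct. We ask which other robustness guarantees are possible, and how many trajectories each one costs. We answer this for all 167 guarantees that can be stated for four nuisances. Up to polynomial factors, the minimax sample size is $C_1^{\kappa H}$, where $H$ is the horizon, $C_1$ bounds the one-step importance weight, and $\kappa$ is $0$, $1/2$ or $1$. When nuisance guesses are supplied, exactly two maximal guarantees have polynomial cost over all policies: 3-way double robustness, and reliance on $d^\mu$ alone. The missing fourth pair $(d^\mu,d^q)$ can be added at cost $C_1^{H/2}$, and no less. When nuisances must be learned, two of the three ways remain polynomial and the third costs $C_1^{H/2}$. We also give the classification for policies with an everywhere nondegenerate score, and extend the trichotomy to derivatives of every order.

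## 1 Introduction

Off-policy policy gradients let one improve a sequential decision rule using trajectories logged under a different rule. Importance sampling estimates the gradient without any model, but its variance can grow exponentially in the horizon. Kallus and Uehara (2020a) remove this curse of horizon asymptotically. Their estimator, EOPPG, plugs four estimated nuisances into the efficient influence function. Their Theorem 8 and Figure 1 show that it stays consistent whenever one of the pairs
$$(\mu,q),\qquad(\mu,d^\mu),\qquad(q,d^q)$$
is correct. They note that the pair $(d^\mu,d^q)$ does not suffice for EOPPG.

Does this 3-way structure belong to the estimator or to the problem? Consistency cannot decide the matter. With a known behavior policy, importance sampling is consistent even when all four nuisances are wrong. We therefore ask how many trajectories *any* estimator needs in order to honor a given robustness guarantee. Table 1 shows part of the answer.

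**Table 1.** The exponent $\kappa$ in the minimax sample size $C_1^{\kappa H}$. The estimator is not told which alternative holds.

| The estimator must be accurate whenever these are correct | Nuisances supplied | Nuisances learned |
|---|:-:|:-:|
| $(\mu,q)$ or $(\mu,d^\mu)$ | 0 | 0 |
| $(q,d^q)$ | 0 | 1/2 |
| any of the three pairs above | 0 | 1/2 |
| any of those three pairs, or $(d^\mu,d^q)$ | 1/2 | 1/2 |
| $d^\mu$ | 0 | 1 |
| $d^\mu$, or all of $(\mu,q,d^q)$ | 1 | 1 |
| $(\mu,d^q)$ | 1 | 1 |

Our contributions are as follows.

- **(Section 2)** We determine the exponent of every robustness guarantee, for both supplied and learned nuisances. The lower bounds apply to all estimators and hold with constant overlap and constant accuracy.
- **(Sections 3.1 and 3.2)** We give estimators that attain these exponents. One is EOPPG with nuisances selected by moment tests. The other is a midpoint estimator with 4-way robustness. Neither needs Bellman completeness.
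- **(Section 3.3)** We determine how the answer changes under a nondegenerate score and under stronger overlap.
- **(Section 4)** For the $k$-th derivative with supplied nuisances, we show that $(k+2)$-way robustness is maximal at polynomial cost and $2^{k+1}$-way robustness is maximal at cost $C_1^{H/2}$.

### 1.1 Notation and definitions

We consider a Markov decision process (MDP) with stages $t=0,\dots,H$, state-action pairs $x_t=(s_t,a_t)$ and rewards $r_t\in[0,1]$. Let $H\ge4$, $T=H+1$ and $h=\lfloor H/2\rfloor$. State and action spaces are finite but arbitrarily large. The data are $n$ independent trajectories from a known behavior policy $\pi^b$. We write $\mathbb E$ for expectation under $\pi^b$ and $\mathbb E_n$ for the sample mean.

Let $J(\theta)$ be the expected total reward of a known policy $\pi^\theta$. We take $\theta$ scalar and work at $\theta=0$. For vector parameters, the upper bounds apply coordinatewise. Our target $Z_k$ is the $k$-th Taylor coefficient of $J$, for a fixed $k\ge1$. The policy gradient is $Z_1$.

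**Assumption 1.** For constants $C_1\ge2$ and $C_2\ge2C_1$, we have $\pi^0_t\le C_1\pi^b_t$ and $p_{\pi^0}(x_t)\le C_2\,p_{\pi^b}(x_t)$. Moreover,
$$\pi^\theta_t(a\mid s)=\pi^0_t(a\mid s)\Big\{1+\sum_{l=1}^k\theta^lg^{[l]}_t(s,a)+o(\theta^k)\Big\},\qquad |g_t^{[l]}|\le1.$$

Here $g_t=g_t^{[1]}$ is the policy score. For $k=1$, these are the bounds used by Kallus and Uehara (2020a), imposed at $\theta=0$ with rewards and scores normalized.

**Taylor polynomials.** We identify each function of $\theta$ with its Taylor polynomial $f=\sum_{i\le k}f^{[i]}\theta^i$ and multiply modulo $\theta^{k+1}$. Define
$$\boldsymbol\nu_{t:t'}=\prod_{v=t}^{t'}\frac{\pi_v^\theta(a_v\mid s_v)}{\pi^b_v(a_v\mid s_v)},\qquad
\boldsymbol\mu_t=\mathbb E[\boldsymbol\nu_{0:t}\mid x_t],\qquad
\boldsymbol q_t=\mathbb E\Big[\sum_{v=t}^H\boldsymbol\nu_{t+1:v}r_v\,\Big|\,x_t\Big].$$
Empty products equal one. The *nuisances* are the coefficient sequences $\mu^{[i]}=(\mu_t^{[i]})_{t\le H}$ and $q^{[j]}=(q_t^{[j]})_{t\le H}$, for $i,j\le k$. For $k=1$ they are
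$$\mu=\mu^{[0]},\qquad d^\mu=\mu^{[1]},\qquad q=q^{[0]},\qquad d^q=q^{[1]}.$$

For a function $f$ of $x_t$, write $\bar f(s)=\sum_a\pi_t^\theta(a\mid s)f(s,a)$. With $\boldsymbol\mu_{-1}=1$ and $\boldsymbol q_{H+1}=0$, the Bellman equations are
$$\mathbb E[\boldsymbol\mu_tf]=\mathbb E[\boldsymbol\mu_{t-1}\bar f(s_t)],\qquad
\mathbb E[r_t+\bar{\boldsymbol q}_{t+1}-\boldsymbol q_t\mid x_t]=0.\tag{1}$$

We use the submultiplicative seminorms $\|f\|_l=\sum_{i=0}^lT^{-i}|f^{[i]}|$, with $\|f\|=\|f\|_k$ and $\|f\|_{-1}=0$. Let $\rho=(1-1/T)^{-1}$. Then $\|\pi_t^\theta\|\le\rho\,\pi_t^0$ and $\rho^T\le4$, so
$$\|\boldsymbol\nu_{t:t'}\|\le4\nu^{[0]}_{t:t'},\qquad \|\boldsymbol\mu_t\|\le4\mu_t^{[0]},\qquad\|\boldsymbol q_t\|\le4T.\tag{2}$$
The symbol $\lesssim$ hides constants that depend only on $k$.

**Nuisance models.** For each nuisance, the estimator receives a list of at most $N$ candidate sequences. The nuisance is *well-specified* if some candidate equals it almost surely at every stage. The case $N=1$ describes supplied guesses. When $N\ge2$, the nuisances must be learned. By (2), we may clip all candidates so that those for $\mu^{[0]}$ lie in $[0,C_2]$, those for $\mu^{[i]}$ are bounded by $4C_2T^i$, and those for $q^{[j]}$ are bounded by $4T^{j+1}$.

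**Robustness patterns.** A *pattern* $\mathcal R$ is a nonempty family of sets of nuisances that is closed under supersets. There are 167 patterns for $k=1$. We write $\langle\mu,q\rangle$ for the family of all sets containing $\mu$ and $q$, and similarly for other nuisances.

Fix $0<\varepsilon<1/16$. Let $n^*(\mathcal R,N)$ be the least $n\ge1$ with the following property. For all spaces, policies and lists, some estimator satisfies $\mathbb P(|\hat Z-Z_k|\le\varepsilon)\ge2/3$ in every MDP that obeys Assumption 1 and whose set of well-specified nuisances lies in $\mathcal R$. We say that $\mathcal R$ has *exponent* $\kappa$ if
$$c\,C_1^{\kappa H}\le n^*(\mathcal R,N)\le C_1^{\kappa H}\operatorname{poly}(H)\log(2N),$$
where $c>0$ and the polynomial depend only on $C_1,C_2,\varepsilon,k$.

### 1.2 Related literature

**Off-policy policy gradients.** Xu et al. (2021) develop a doubly robust gradient for discounted MDPs. Ni et al. (2022) and Huang and Jiang (2024) obtain finite-sample guarantees by fitting value and occupancy gradients, respectively, under completeness-type assumptions. Huang and Jiang (2020) and Tang et al. (2021) construct derivative estimators by differentiating value estimators, a device that we also use. We know of no earlier result that determines which robustness guarantees are attainable at a given sample size.

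**Learning nuisances without completeness.** Uehara et al. (2020) test each of the ratio and value models against the other. Van der Laan and Kallus (2026a,b) show, for discounted MDPs, that the ratio can be learned without completeness and then used to learn the $q$-function. The order-zero steps of Algorithm 1 are finite-horizon counterparts of those results, and that principle is not ours. Theorem 3 carries it to derivatives and to an unknown set of correct models. Our sign tests are the Scheffé tests of density estimation (Devroye and Lugosi, 2001).

**Lower bounds.** Foster et al. (2022) and Jia et al. (2024) show that overlap and a correct value model do not ensure polynomial sample complexity. The latter treat policy evaluation from trajectories, with an overlap constant polynomial in $H$. From these papers we borrow the idea of hiding a latent state among many labels. Our "corridor" is a two-state version of the replicator of Jia et al. The new ingredient is a cancellation between two corridors, which hides exactly two chosen Taylor coefficients and leaves all the others visible.

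**Other literature.** Molina et al. (2017) study the existence of multiply robust estimating functions in factorized likelihood models. Yuan et al. (2021) interpolate between trajectory and marginal weights, in the same spirit as our midpoint estimator.

## 2 Sample Complexity of Robustness Patterns

In this section $k=1$. Three nested patterns organize the answer:
$$\mathcal R_{\rm fwd}=\langle\mu,q\rangle\cup\langle\mu,d^\mu\rangle,\qquad
\mathcal R_{\rm DR}=\mathcal R_{\rm fwd}\cup\langle q,d^q\rangle,\qquad
\mathcal R_{\rm mid}=\mathcal R_{\rm DR}\cup\langle d^\mu,d^q\rangle.$$
The pattern $\mathcal R_{\rm DR}$ is the 3-way double robustness of EOPPG. All proofs are in the appendices.

**Theorem 1 (Supplied nuisances).** *For $N=1$, the exponent of a pattern $\mathcal R$ is*

- *$0$ if $\mathcal R\subseteq\mathcal R_{\rm DR}$ or $\mathcal R\subseteq\langle d^\mu\rangle$;*
- *otherwise $1/2$ if $\mathcal R\subseteq\mathcal R_{\rm mid}$;*
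- *otherwise $1$.*

The 3-way structure therefore belongs to the problem. If a guarantee has polynomial cost and ever tolerates a wrong $d^\mu$, it is contained in the guarantee of EOPPG. The two polynomial guarantees are also incompatible. Asking for both costs as much as importance sampling, up to polynomial factors.

**Theorem 2 (Learned nuisances).** *For $N\ge2$, the exponent of a pattern $\mathcal R$ is*

- *$0$ if $\mathcal R\subseteq\mathcal R_{\rm fwd}$;*
- *otherwise $1/2$ if $\mathcal R\subseteq\mathcal R_{\rm mid}$;*
- *otherwise $1$.*

Learning separates the three ways. With only two candidates per nuisance, the pair $(q,d^q)$ has the same exponent as the pair $(d^\mu,d^q)$ that EOPPG cannot use.

**Remark 1.** Exact knowledge of either $\mu$ or $q$ makes the policy value estimable from polynomially many trajectories. By Theorem 1, both $\langle\mu\rangle$ and $\langle q\rangle$ have exponent $1$ for the gradient. In this sense the gradient is exponentially harder than the value.

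## 3 Robust Policy Gradient Estimation

We now give the estimators, for general $k$. Fix $\delta\in(0,1)$ and let $\epsilon_n=\sqrt{\log(NT/\delta)/n}$. The three patterns generalize as follows.

- $A\in\mathcal R_{\rm mid}$ if $A$ contains $\mu^{[i]}$ or $q^{[j]}$ whenever $i+j=k$.
- $A\in\mathcal R_{\rm DR}$ if $A$ contains $\mu^{[i]}$ or $q^{[j]}$ whenever $i+j\le k$.
- $A\in\mathcal R_{\rm fwd}$ if $A\in\mathcal R_{\rm DR}$ and $\mu^{[0]}\in A$.

### 3.1 EOPPG with Tested Nuisances

Let $\mathcal U$ be the set of polynomial-valued sequences $u$ formed by choosing one candidate for each $q^{[j]}$. Form $\mathcal W$ from the lists for the $\mu^{[i]}$ in the same way, and then clip each $m\in\mathcal W$ so that $|m_t^{[i]}|\le4T^im_t^{[0]}$. By (2), this clipping preserves any initial run of correct coefficients.

Set $m_{-1}=1$ and $u_{H+1}=0$. The double reinforcement learning score (Kallus and Uehara, 2020b) is
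$$\xi(m,u)=\bar u_0+\sum_{t=0}^Hm_t(r_t+\bar u_{t+1}-u_t).$$
Its coefficient of $\theta$ is the EOPPG score.

**Algorithm 1.** Let $\eta=c_kC_2\epsilon_n$, for a sufficiently large constant $c_k$.

1. Say that $m\in\mathcal W$ *passes at order $l$* if
$$\|\mathbb E_n[m_tf-m_{t-1}\bar f]\|_l\le\eta$$
for all $t$ and all $f=\operatorname{sgn}\{(m'_t-m''_t)^{[i]}\}$, with $m',m''\in\mathcal W$ and $i\le k$.
2. Say that $u\in\mathcal U$ *passes at order $l$* if
$$\|\mathbb E_n[f\cdot(u_t-r_t-\bar u_{t+1})]\|_l\le T\eta$$
for all $t$ and all $f=m_t^{[0]}\operatorname{sgn}\{(u'_t-u''_t)^{[j]}\}$, with $m\in\mathcal W$, $u',u''\in\mathcal U$ and $j\le k$.
3. Choose $\hat m$ and $\hat u$, each passing at the highest possible order in $\{-1,\dots,k\}$.
4. Return $\hat Z=\mathbb E_n[\xi(\hat m,\hat u)]^{[k]}$.

**Theorem 3.** *Suppose that the well-specified set lies in $\mathcal R_{\rm fwd}$, or that it lies in $\mathcal R_{\rm DR}$ and $|\mathcal U|=1$. Then, with probability at least $1-\delta$,*
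$$|\hat Z-Z_k|\lesssim C_2T^{k+3}\epsilon_n.$$

Algorithm 1 does not use the behavior policy.

### 3.2 The Midpoint Estimator

The bias of EOPPG contains the product of the errors in $\mu$ and $q$, because a $\theta$-dependent policy step lies between $m_t$ and $u_{t+1}$. We remove this product by using both guesses at the single stage $h$, and covering each half of the trajectory by importance sampling.

Let $Y=\sum_{t=h}^H\boldsymbol\nu_{h+1:t}r_t$. For polynomial-valued functions $m,u$ of $x_h$, define
$$\psi(m,u)=\sum_{t<h}\boldsymbol\nu_{0:t}r_t+\boldsymbol\nu_{0:h}\,u+m\,(Y-u).$$
Since $J=\mathbb E[\sum_{t<h}\boldsymbol\nu_{0:t}r_t+\boldsymbol\mu_h\boldsymbol q_h]$, conditioning on $x_h$ gives
$$\mathbb E\psi(m,u)-J=-\mathbb E[(m-\boldsymbol\mu_h)(u-\boldsymbol q_h)].\tag{3}$$
For $k=1$, the gradient bias is thus
$$-\mathbb E\big[(\hat d^\mu_h-d^\mu_h)(\hat q_h-q_h)+(\hat\mu_h-\mu_h)(\hat d^q_h-d^q_h)\big],$$
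which vanishes under each of the four pairs.

**Algorithm 2.**

1. For each $i$, let $\hat m^{[i]}$ minimize $\max_f|\mathbb E_n[(m-\nu^{[i]}_{0:h})f]|$ over the stage-$h$ candidates $m$ for $\mu^{[i]}$. Here $f$ ranges over signs of differences of these candidates.
2. For each $j$, choose $\hat u^{[j]}$ from the candidates for $q^{[j]}$ in the same way, with $Y^{[j]}$ in place of $\nu^{[i]}_{0:h}$.
3. Return $\hat Z=\mathbb E_n[\psi(\hat m,\hat u)]^{[k]}$.

**Theorem 4 (4-way robustness when $k=1$).** *Let $W=C_1^{h+1}$. Suppose that the well-specified set lies in $\mathcal R_{\rm mid}$ and that $W\epsilon_n^2\le1$. Then, with probability at least $1-\delta$,*
$$|\hat Z-Z_k|\lesssim C_2T^{k+1}\sqrt W\,\epsilon_n.$$

### 3.3 Special Cases

We return to $k=1$. Theorems 1 and 2 concern guarantees that hold for all policies, including those whose parameter affects only some decisions. Call a policy *informative* if $\sum_a\pi^0_t(a\mid s)g_t(s,a)^2>0$ for all $t$ and $s$. For such policies, $d^\mu$ determines $\mu$:
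$$\mu_t(s,a)=\frac{\pi_t^0(a\mid s)}{\pi^b_t(a\mid s)}\cdot
\frac{\sum_{a'}\pi_t^b(a'\mid s)\,d_t^\mu(s,a')\,g_t(s,a')}{\sum_{a'}\pi^0_t(a'\mid s)\,g_t(s,a')^2}.\tag{4}$$

**Theorem 5 (Informative policies).** *Restrict the definition of $n^*$ to informative policies. A pattern not contained in $\mathcal R_{\rm DR}\cup\langle d^\mu\rangle$ has exponent $1$ for every $N$. A pattern contained in it has exponent $0$ for $N=1$. For $N\ge2$, such a pattern has exponent $0$ if it is contained in $\mathcal R_{\rm fwd}\cup\langle d^\mu\rangle$, and $1/2$ otherwise.*

Here the two polynomial guarantees of Theorem 1 merge, giving an estimator strictly more robust than EOPPG. Formula (4) divides by the Fisher information at each state, so it can magnify a small error in $d^\mu$ when that information is small.

We next impose a concentrability condition of the kind used for fitted iteration (Munos and Szepesvári, 2008). It says that the data also cover the policies that switch from $\pi^b$ to $\pi^0$ at some stage.

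**Theorem 6 (Stronger overlap).** *Restrict the definition of $n^*$ to MDPs with $\mathbb E[\nu^{[0]}_{t+1:t'}\mid x_{t'}]\le C_2$ for all $t<t'$. Then Theorem 1 is unchanged. For $N\ge2$, we have $n^*(\mathcal R_{\rm DR},N)\le e^{O(\sqrt H)}\log N$, and every pattern not contained in $\mathcal R_{\rm DR}$ keeps its exponent from Theorem 2.*

Under this condition, the consistency region in Figure 1 of Kallus and Uehara (2020a) is exactly the region where learned nuisances permit subexponential sample sizes.

## 4 Higher Derivatives

For general $k$, the patterns $\mathcal R_{\rm fwd}$, $\mathcal R_{\rm DR}$ and $\mathcal R_{\rm mid}$ have $k+1$, $k+2$ and $2^{k+1}$ minimal sets, respectively.

**Theorem 7.** *Fix $k\ge1$ and a pattern $\mathcal R$.*

*(a) For $N\ge2$, the exponent is $0$ if $\mathcal R\subseteq\mathcal R_{\rm fwd}$, otherwise $1/2$ if $\mathcal R\subseteq\mathcal R_{\rm mid}$, and otherwise $1$.*

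*(b) For $N=1$, suppose that $\{\mu^{[0]},q^{[0]},\dots,q^{[k]}\}\in\mathcal R$. Then the same holds with $\mathcal R_{\rm DR}$ in place of $\mathcal R_{\rm fwd}$.*

Part (b) covers every pattern that contains $\mathcal R_{\rm DR}$. For second derivatives with supplied nuisances, 4-way robustness is therefore maximal at polynomial cost, and 8-way robustness is maximal at cost $C_1^{H/2}$.

## 5 Conclusions

Every robustness guarantee for the off-policy gradient escapes the curse of horizon, suffers its square root, or suffers all of it. We have identified which guarantee does which, and shown that 3-way double robustness is maximal among polynomial guarantees valid for all policies.

We have not optimized the polynomial factors or the dependence on $\varepsilon$, and our algorithms enumerate the candidate lists. Two cases remain unclassified: an unknown behavior policy, and the patterns outside Theorem 7(b) when $k\ge2$ and $N=1$.

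## A A Framework for Lower Bounds

### A.1 Hiding a bit

A *latent MDP* has states $(o_t,z_t)$ with $z_t\in\{\pm1\}$, and policies that ignore $z_t$. A function is *visible* if it depends only on $(o_t,a_t)$. The *visible law* is the law of $(o_t,a_t,r_t)_{t\le H}$ under $\pi^b$. The terminal state $s_{H+1}$ is constant.

**Lemma 8.** *Take two latent MDPs with the same spaces and policies, both satisfying Assumption 1. Suppose that their values of $Z_k$ differ by more than $2\varepsilon$, and that their visible laws are within total variation $\tau$. Suppose also that, for some common lists of at most $N$ visible candidates, both well-specified sets lie in $\mathcal R$. Then $n^*(\mathcal R,N)\ge1/(3\tau)$.*

*Proof.* Fix an integer $K$. For each stage, independently draw a uniformly random map $\phi_t:\{1,\dots,2K\}\to\{\pm1\}$ that takes each value $K$ times. Replace the state $(o,z)$ by $(o,\ell)$, with the label $\ell$ uniform on $\phi_t^{-1}(z)$. From $(o,\ell)$, use the dynamics of $(o,\phi_t(\ell))$.

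For fixed $\phi$, this is a fully observed MDP. Its value, density ratios and $q$-functions are those of the latent MDP, evaluated at $z=\phi_t(\ell)$. Assumption 1 and the well-specified sets are therefore preserved.

Now condition on $n$ latent trajectories and average over $\phi$. Label vectors at different stages are independent. Each has a law invariant under permutations of $\{1,\dots,2K\}$, and contains a repeat with probability at most $n^2/K$. Each is thus within total variation $n^2/K$ of a uniform tuple of distinct labels.

It follows that the two averaged data laws are within $n\tau+2Tn^2/K$. An estimator that is accurate with probability $2/3$ in all these MDPs separates the two laws by at least $1/3$. Take $n=n^*$ and let $K\to\infty$. ∎

### A.2 The hard instances

We use three components. Wherever no hidden bit is specified, $z=1$.

- A **gate of order $l\ge0$** is one stage with actions $a=\pm1$. The behavior policy is uniform and $\pi^\theta(a)=(1+\theta^la)/2$, so the target mean of $a$ is $\theta^l$.
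- A **corridor** is a run of stages with actions *keep* and *reset*. The target always keeps, and the behavior policy keeps with probability $1/C_1$. An *intact* corridor stores an input sign in $z$, replaces it by a fresh fair sign at each reset, and outputs it after the last action. A *broken* corridor stores nothing and outputs a fresh fair sign.
- A **bypass** is a run of stages with a single action. It carries a sign in the visible state.

All action ratios are at most $C_1$. We write $\chi$ for the indicator of keep. Intact and broken corridors of length $L$ can be coupled to give the same output unless no reset occurs. Under $\pi^b$, that event has probability $C_1^{-L}$. In every instance below, the only reward is at stage $H$.

**Lemma 9.** *Let $i+j\le k$. There are latent MDPs $M_0,M_1$ with the same spaces and policies, satisfying Assumption 1, such that:*

*(a) all nuisances of $M_0$ are visible, as are all those of $M_1$ other than $\mu^{[i]}$ and $q^{[j]}$;*

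*(b) all nuisances other than $\mu^{[i]},\mu^{[k-j]},\mu^{[k]},q^{[j]}$ are the same in $M_0$ and $M_1$;*

*(c) the values of $Z_k$ differ by at least $1/8$;*

*(d) $\tau\le C_1^{1-H}$ if $i+j=k$, and $\tau\le2C_1^{1-h}$ otherwise;*

*(e) the state distribution of every policy is at most twice that of $\pi^b$.*

*Proof.* In $M_\lambda$, all corridors are intact if $\lambda=1$ and broken if $\lambda=0$.

**Part 1: the case $i+j=k$.** Stage $0$ is a gate of order $i$. Its action enters a corridor on stages $1,\dots,H-1$, whose output $y$ is the visible state at stage $H$. Stage $H$ is a gate of order $j$, with reward $(1+ya_H)/2$. Writing $a$ for the current action, we have:

| Location | $\boldsymbol\mu$ | $2\boldsymbol q-1$ |
|---|---|---|
| stage $0$ | $1+\theta^ia$ | $\lambda\theta^ja$ |
| corridor | $C_1\chi(1+\lambda\theta^iz)$ | $\lambda\theta^jz\chi$ |
| stage $H$ | $(1+\lambda\theta^iy)(1+\theta^ja)$ | $ya$ |

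The table gives (a) and (b). Since $2J-1=\lambda\theta^k$, we get (c). The corridor coupling gives (d).

**Part 2: the case $l=k-i-j\ge1$.** The initial state is a visible fair coin that selects one of two branches.

- In the *corridor branch*, stage $0$ is a gate of order $i$. Its action enters a corridor on stages $1,\dots,h-1$, with output $y$. Stage $h$ is a gate of order $l$.
- In the *bypass branch*, stage $0$ is a gate of order $i+l$. A bypass carries $y=-a_0$ to stage $h$, which is a gate of order $0$.

The visible state at stage $h$ consists of the branch and $y$. Set $w=ya_h$. A fresh visible fair coin then selects a second branch, and the earlier state is discarded.

- In one branch, $w$ enters a corridor on stages $h+1,\dots,H-1$, with output $y'$.
- In the other, a bypass carries $y'=-w$.

The visible state at stage $H$ consists of the second branch and $y'$. Stage $H$ is a gate of order $j$, with reward $(1+y'a_H)/2$.

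Let $\gamma=(\lambda-1)/2$, and note that $\lambda\gamma=0$. Under the target policy, $w$ has mean $\gamma\theta^{i+l}$, and $y'$ has conditional mean $\gamma w$ given $w$. So in $M_1$ the input to the second corridor is fair, and the output of the first corridor does not affect the expected reward. Under $\pi^b$, every stored or carried sign is fair. These facts give:

| Location | $\boldsymbol\mu$ | $2\boldsymbol q-1$ |
|---|---|---|
| stage $0$, corridor branch | $1+\theta^ia$ | $0$ |
| stage $0$, bypass branch | $1+\theta^{i+l}a$ | $-\gamma\theta^ja$ |
| first corridor | $C_1\chi(1+\lambda\theta^iz)$ | $0$ |
| first bypass | $1-\theta^{i+l}y$ | $\gamma\theta^jy$ |
| stage $h$, after corridor | $(1+\lambda\theta^iy)(1+\theta^la)$ | $\gamma\theta^jya$ |
| stage $h$, after bypass | $(1-\theta^{i+l}y)(1+a)$ | $\gamma\theta^jya$ |
| second corridor | $C_1\chi$ | $\lambda\theta^jz\chi$ |
| second bypass | $1-\gamma\theta^{i+l}y'$ | $\theta^jy'$ |
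| stage $H$, after corridor | $1+\theta^ja$ | $y'a$ |
| stage $H$, after bypass | $(1-\gamma\theta^{i+l}y')(1+\theta^ja)$ | $y'a$ |

The bit $z$ appears only in $\mu^{[i]}$ and $q^{[j]}$, and only when $\lambda=1$. This is (a). The parameter $\lambda$ affects $\boldsymbol\mu$ only at orders $i$, $i+l=k-j$ and $k$, and affects $\boldsymbol q$ only at order $j$. This is (b). Since $2J-1=\gamma^2\theta^k$, we get (c). Both corridors have length at least $h-1$, which gives (d).

**Part 3: overlap.** In both cases, no policy affects the branch probabilities. At each stage, a branch contains at most two reachable latent states, and they are equally likely under $\pi^b$. This proves (e), and hence $\mu_t^{[0]}\le2C_1\le C_2$. ∎

**Lemma 10.** *There are latent MDPs $M_+,M_-$ with the same spaces and policies, satisfying Assumption 1, in which every nuisance other than $\mu^{[0]}$ is visible. Their values of $Z_k$ differ by $1/3$, and $\tau\le2C_1^{1-h}$.*

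*Proof.* We describe $M_\sigma$ for $\sigma=\pm1$. Stage $0$ is a gate of order $0$. Its action enters an intact corridor on stages $1,\dots,h-1$. The output is not revealed. Instead it determines the law of $o_h\in\{+1,-1,*\}$:

| Output | $o_h=\sigma$ | $o_h=-\sigma$ | $o_h=*$ |
|---|:-:|:-:|:-:|
| $+1$ | 2/3 | 1/3 | 0 |
| $-1$ | 0 | 1/3 | 2/3 |

Stages $h,\dots,H-1$ have no hidden bit, and use the actions and policies of a corridor. The states $\pm1$ are absorbing. A reset sends $*$ to $+1$. A keep leaves $*$ unchanged, except at stage $H-1$, where it sends $*$ to $\sigma$. Stage $H$ is a gate of order $k$, with reward $(1+o_Ha_H)/2$.

Under the target policy, $*$ leads to $\sigma$. Both rows of the table therefore give $o_H$ the mean $\sigma/3$. Hence $2\boldsymbol q_t-1=\sigma\theta^k/3$ at every state and action for $t<h$, and $Z_k=\sigma/6$. For $t<h$, the ratio $\boldsymbol\mu_t$ does not depend on $\theta$. For $t\ge h$, nothing is hidden. So only $\mu^{[0]}$ can fail to be visible.

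The state ratio is at most $2$ in the corridor. From stage $h$ on, the target never visits $*$ and gives each of $\pm1$ probability at most $2/3$. The behavior policy gives each at least $1/3$. Thus $\mu_t^{[0]}\le2C_1$ throughout.

If a reset occurs before stage $h$, then in both MDPs $o_h$ is uniform and independent of the visible past. If a reset occurs in stages $h,\dots,H-1$, then the evolution from $o_h$ does not involve $\sigma$. Hence $\tau\le C_1^{1-h}+C_1^{h-H}\le2C_1^{1-h}$. ∎

## B Proofs

### Proof of Theorem 3

**Part 1: the bias.** Let $D_t=\hat m_t-\boldsymbol\mu_t$, $\Delta_t=\hat u_t-\boldsymbol q_t$ and $R_t=\bar\Delta_{t+1}-\Delta_t$. Expectations treat $\hat m$ and $\hat u$ as fixed functions.

The second equation in (1) gives $\mathbb E\xi=\mathbb E\bar u_0+\sum_t\mathbb E[\hat m_tR_t]$. The first equation makes $\sum_t\mathbb E[\boldsymbol\mu_tR_t]$ telescope to $-\mathbb E\bar\Delta_0=J-\mathbb E\bar u_0$. Therefore
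$$\mathbb E\xi(\hat m,\hat u)-J=\sum_t\mathbb E[D_tR_t].\tag{5}$$

**Part 2: concentration.** All candidates satisfy $\|m_t\|\lesssim m_t^{[0]}\le C_2$ and $\|u_t\|\lesssim T$. The forward tests, the backward tests and the scores $\xi(m,u)$ therefore have norms $\lesssim C_2$, $C_2T$ and $C_2T^2$, respectively. There are $\lesssim TN^{4(k+1)}$ of them.

Apply Hoeffding's inequality to each coefficient and take a union bound. With probability at least $1-\delta$, all their sample means are within $\eta$, $T\eta$ and $T^2\eta$ of their expectations, respectively. We work on this event.

Let $\alpha\in\{-1,\dots,k\}$ be the largest index such that $\mu^{[0]},\dots,\mu^{[\alpha]}$ are all well-specified. Define $\beta$ in the same way for $q$. Membership in $\mathcal R_{\rm DR}$ means that $\alpha+\beta\ge k-1$.

If $\alpha=-1$, then $\beta=k$ and $|\mathcal U|=1$ by hypothesis. In that case $\Delta=0$, the bias (5) vanishes, and we are done. Assume from now on that $\alpha\ge0$.

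**Part 3: the forward error.** Some member of $\mathcal W$ agrees with $\boldsymbol\mu$ through order $\alpha$. By (1) it passes at order $\alpha$, so $\hat m$ does too. Subtracting (1), we find that every forward test function $f$ satisfies
$$\|\mathbb E[D_tf]-\mathbb E[D_{t-1}\bar f]\|_\alpha\le2\eta.$$
For each $i\le\alpha$, some test function equals $\operatorname{sgn}D_t^{[i]}$ almost surely. Every coefficient of $\bar f$ is bounded by one. Taking coefficient $i$ gives
$$T^{-i}\,\mathbb E|D_t^{[i]}|\le T^{-i}\sum_{i'\le i}\mathbb E|D_{t-1}^{[i']}|+2\eta.$$
Put $e_t=\mathbb E\|D_t\|_\alpha$. Summing over $i\le\alpha$ gives $e_t\le\rho e_{t-1}+2(k+1)\eta$. Since $e_{-1}=0$ and $\rho^T\le4$, we obtain $e_t\lesssim T\eta$.

**Part 4: the backward error.** Put $e'_t=\mathbb E[\mu_t^{[0]}\|\Delta_t\|_\beta]$, which is zero if $\beta=-1$. Otherwise $\hat u$ passes at order $\beta$, by the argument above. Every backward test function then satisfies
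$$\|\mathbb E[f\cdot(\Delta_t-\bar\Delta_{t+1})]\|_\beta\le2T\eta.$$
Because $\alpha\ge0$, the functions $\mu_t^{[0]}\operatorname{sgn}\Delta_t^{[j]}$ for $j\le\beta$ are among the tests. Taking coefficient $j$ and summing over $j$ gives
$$e'_t\le\mathbb E[\mu_t^{[0]}\|\bar\Delta_{t+1}\|_\beta]+2(k+1)T\eta\le\rho e'_{t+1}+2(k+1)T\eta.$$
The last step uses $\|\pi^\theta\|\le\rho\pi^0$ and the first equation in (1) at order zero. Since $e'_{H+1}=0$, we obtain $e'_t\lesssim T^2\eta$.

**Part 5: combining the errors.** A term of $D_t$ of order above $\alpha$, multiplied by a term of $R_t$ of order above $\beta$, has order above $k$ and vanishes. Hence
$$\|D_tR_t\|\le\|D_t\|_\alpha\|R_t\|+\|D_t\|\,\|R_t\|_\beta.$$
We have $\|R_t\|\lesssim T$, and $\|D_t\|\lesssim\hat m_t^{[0]}+\mu_t^{[0]}\le2\mu_t^{[0]}+\|D_t\|_\alpha$. It follows that
$$\mathbb E\|D_tR_t\|\lesssim Te_t+e'_t+e'_{t+1}\lesssim T^2\eta.$$
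By (5) and Part 2, $\|\mathbb E_n\xi(\hat m,\hat u)-J\|\lesssim T^3\eta$. Extracting coefficient $k$ multiplies this bound by $T^k$. ∎

### Proof of Theorem 4

Say that a real variable $X$ has *scale* $c$ if $|X|\le cw$, where $w$ is a convex combination of products $\nu^{[0]}_{t:t'}$ with at most $h+1$ factors each. Then $\mathbb Ew=1$ and $w\le W$, so $|X|\le cW$ and $\mathbb EX^2\le c^2W$.

By (2), the tests for $\mu^{[i]}$ have scale $\lesssim C_2T^i$, and those for $q^{[j]}$ have scale $\lesssim T^{j+1}$. Each $\psi(m,u)^{[k]}$ has scale $\lesssim C_2T^{k+1}$.

Put $\omega=\sqrt W\epsilon_n\le1$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, each of these sample means deviates from its expectation by $\lesssim\omega$ times its scale bound.

Suppose that $\mu^{[i]}$ is well-specified. The correct candidate has population criterion zero, so the selected one has population criterion $\lesssim C_2T^i\omega$. Testing against the sign of their difference gives
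$$\mathbb E|\hat m^{[i]}-\mu_h^{[i]}|\lesssim C_2T^i\omega.$$
In the same way, $\mathbb E|\hat u^{[j]}-q_h^{[j]}|\lesssim T^{j+1}\omega$ if $q^{[j]}$ is well-specified.

Coefficient $k$ of (3) is a sum over $i+j=k$. By the definition of $\mathcal R_{\rm mid}$, each term has a factor that obeys one of these two bounds. Bounding the other factor by its supremum shows that the term is $\lesssim C_2T^{k+1}\omega$. ∎

### Proof of Theorems 1, 2 and 7

**Part 1: upper bounds in Theorem 7.** Theorem 3 gives the exponent-$0$ bounds, and Theorem 4 gives the exponent-$1/2$ bounds. For any pattern, the importance sampling score $\sum_t\nu^{[k]}_{0:t}r_t$ is unbiased. By (2), its second moment is at most $16T^{2k+2}C_1^T$. Chebyshev's inequality gives the exponent-$1$ bound.

**Part 2: lower bounds in Theorem 7(a).** Suppose that $\mathcal R\not\subseteq\mathcal R_{\rm mid}$. Then some $A\in\mathcal R$ omits both $\mu^{[i]}$ and $q^{[j]}$, with $i+j=k$. By Lemma 9(a), every nuisance in $A$ is visible in both $M_0$ and $M_1$. Put its two versions in its list, and give the other nuisances the list $\{0\}$. Both well-specified sets then contain $A$. Lemma 8 gives $n^*\ge C_1^{H-1}/3$.

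Suppose next that $\mathcal R\not\subseteq\mathcal R_{\rm fwd}$. Then some $A\in\mathcal R$ either omits such a pair with $i+j\le k$, or omits $\mu^{[0]}$. Apply the same argument, with Lemma 9 in the first case and Lemma 10 in the second. This gives $n^*\ge C_1^{h-1}/6$.

**Part 3: lower bounds in Theorem 7(b).** Suppose that $\mathcal R\not\subseteq\mathcal R_{\rm DR}$. Choose $A\in\mathcal R$ that omits $\mu^{[i]}$ and $q^{[j]}$ with $i+j\le k$. If $\mathcal R\not\subseteq\mathcal R_{\rm mid}$, choose them so that $i+j=k$.

Take $M_0,M_1$ from Lemma 9. As the single guess for each nuisance, supply its version in $M_1$ if it belongs to $A$, and its version in $M_0$ otherwise. All these guesses are visible.

In $M_1$, the well-specified set contains $A$. In $M_0$, every $q$-coefficient is guessed correctly, because the only one that differs is $q^{[j]}\notin A$. The guess for $\mu^{[0]}$ is also correct in $M_0$. Indeed, $k-j\ge i$, so Lemma 9(b) allows $\mu^{[0]}$ to differ only if $i=0$, and then $\mu^{[0]}\notin A$.

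By the hypothesis on $\mathcal R$, both well-specified sets lie in $\mathcal R$. Lemma 8 gives $n^*\ge C_1^{H-1}/3$ if $i+j=k$, and $n^*\ge C_1^{h-1}/6$ otherwise.

**Part 4: the gradient.** Theorem 2 is Theorem 7(a) with $k=1$.

For Theorem 1, first suppose that $\mathcal R\subseteq\langle d^\mu\rangle$. The supplied $d^\mu$ is then correct, so $\sum_td_t^\mu r_t$ is unbiased and bounded by $4C_2T^2$. The exponent is $0$.

Otherwise some member of $\mathcal R$ omits $d^\mu$. Closure under supersets gives $\{\mu,q,d^q\}\in\mathcal R$, and Theorem 7(b) applies. ∎

### Proof of Theorem 5

**Part 1: upper bounds.** Let $\tilde\mu_t$ be the state density ratio. Differentiating $\tilde\mu_t\pi_t^\theta/\pi_t^b$ at $\theta=0$ gives
$$\pi_t^b\,d_t^\mu=\pi_t^0\,(\partial_\theta\tilde\mu_t+\tilde\mu_tg_t).$$
Multiply by $g_t$ and sum over actions. Since $\sum_a\pi^0_tg_t=0$, this yields (4).

Apply (4) to every candidate for $d^\mu$, and add the clipped results to the list for $\mu$. Now $\mu$ is well-specified whenever $d^\mu$ is. Theorems 3 and 4, with $2N$ in place of $N$, give the bounds for exponents $0$ and $1/2$. Importance sampling gives the remaining bound.

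**Part 2: lower bounds.** We make the instances of Lemmas 9 and 10 informative. Wherever the score vanishes, add an independent action coordinate $e=\pm1$. It is drawn as in a gate of order $1$ and has no effect on rewards or transitions. This multiplies $\boldsymbol\mu_t$ at that location by $1+\theta e$. It changes no nuisance other than $d^\mu$, and it preserves $J$, $\tau$ and Assumption 1.

A set $A$ outside $\mathcal R_{\rm DR}\cup\langle d^\mu\rangle$ satisfies $A\subseteq\{q\}$ or $A\subseteq\{\mu,d^q\}$. Use Lemma 9 with $(i,j)=(0,1)$ or $(1,0)$, respectively. The nuisances in $A$ are visible and identical in the two MDPs. Lemma 8 then gives exponent $1$, already for $N=1$.

The only other set outside $\mathcal R_{\rm fwd}\cup\langle d^\mu\rangle$ is $\{q,d^q\}$. For $N\ge2$, Lemmas 8 and 10 give the lower bound for exponent $1/2$. ∎

### Proof of Theorem 6

By Lemma 9(e), the instances of that lemma satisfy the stronger overlap condition. Every lower bound claimed here uses only those instances, and the earlier upper bounds still apply. It remains to bound $n^*(\mathcal R_{\rm DR},N)$.

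Let $L=\lceil\sqrt T\rceil$, $t'=\min(t+L,T)$ and $\eta'=TC_1^L\eta$. Modify Algorithm 1 as follows. Among the $u$ that pass at order $1$, prefer one that also satisfies
$$\Big\|\mathbb E_n\Big[f\cdot\Big(u_t-\sum_{t\le v<t'}\boldsymbol\nu_{t+1:v}r_v-\boldsymbol\nu_{t+1:t'}u_{t'}\Big)\Big]\Big\|\le\eta'$$
for all $t$ and all $f=\operatorname{sgn}\{(u'_t-u''_t)^{[j]}\}$. The last term is omitted when $t'=T$. This modification only breaks ties, so Theorem 3 still covers $\mathcal R_{\rm fwd}$.

Now suppose that $q$ and $d^q$ are well-specified. The new statistics have norm $\lesssim TC_1^L$. We may therefore enlarge the union bound in the proof of Theorem 3 so that their deviations are at most $\eta'$. The true $\boldsymbol q$ then passes the new tests, and so does $\hat u$. Testing against $\operatorname{sgn}\Delta_t^{[j]}$ for $j=0,1$ and using (2), we obtain
$$\mathbb E\|\Delta_t\|\le4\,\mathbb E\big[\nu^{[0]}_{t+1:t'}\|\Delta_{t'}\|\big]+4\eta'\le4C_2\,\mathbb E\|\Delta_{t'}\|+4\eta'.$$
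At most $L$ iterations reach $\Delta_T=0$, so $\mathbb E\|\Delta_t\|\lesssim(4C_2)^L\eta'$.

Also $\mathbb E\|\bar\Delta_t\|\le\rho C_1\mathbb E\|\Delta_t\|$ and $\|D_t\|\lesssim C_2$. Substituting into (5) bounds the estimation error by $e^{O(\sqrt H)}\epsilon_n$, which proves the claim. ∎
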